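# Approximation Algorithms for Priority Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Priority Survivable Network (PSN) problem, each vertex and edge of an undirected graph of size $n$ can be installed at one of $k$ rates, for a weight that is nondecreasing in the rate. Each demand asks for a prescribed number, at most $r$, of disjoint paths between two vertices at a prescribed rate or higher. For $r=1$ and a common source this is the priority node-weighted Steiner tree problem, which has a logarithmic approximation [Darabi Sahneh et al., 2021]. We give randomized algorithms for all $r$ whose ratios do not depend on $k$. The ratio is $O(r^3\log^4 n\,\log(r\log n))$ for edge-disjoint paths and $O(r^{16}\log^{17}n)$ for vertex-disjoint paths, in expected polynomial time. We also show that for unbounded $r$ the edge-disjoint problem is at least as hard to approximate as Directed Steiner Forest, even with weights only on edges and all demands between the same two vertices. With edge weights and one priority, it has a 2-approximation.

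**Keywords:** priority Steiner tree · survivable network design · node weights · approximation algorithms

## 1 Introduction

A priority Steiner tree serves each receiver over a path of adequate quality, but one failure can interrupt that service. A backup path helps only if it has adequate quality too. We therefore study networks in which each demand receives several disjoint paths of its own priority.

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges. Installing $a\in V\cup E$ at rate $p\in\{0,\dots,k\}$ has weight $w(a,p)$, where $0=w(a,0)\le w(a,1)\le\dots\le w(a,k)$. An *assignment* $R$ chooses a rate for every vertex and edge, and has weight $w(R)=\sum_a w(a,R(a))$.

**Definition 1 (Demand).** A *demand* $(s,t,p,r')$ consists of distinct vertices $s,t$, a priority $p\ge1$ and a requirement $r'\ge1$. An assignment *satisfies* it if there are $r'$ disjoint $s$–$t$ paths whose vertices and edges all have rate at least $p$.

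**Problem 1 (Priority Survivable Network).** Given $G$, $w$ and a set of demands, find an assignment of minimum weight that satisfies them all. In *Edge-Disjoint PSN* the paths of a demand must be edge-disjoint. In *Vertex-Disjoint PSN* they must be internally vertex-disjoint. Both versions allow weights on vertices and edges.

One can solve each priority separately and keep the highest rate chosen for each element. This loses a factor of $k$, which may be polynomial in the size of the graph. For priority Steiner trees the factor can be replaced by a logarithm [5, 12]. We ask whether it can also be avoided when disjoint paths are required.

*Notation.* Let $n=|V|+|E|$, let $r$ be the largest requirement, and let OPT be the optimum weight. We assume the instance is feasible, so $r\le n$. Among demands with the same $s,t,r'$, only the highest priority matters. After discarding the others and all unused priorities, we have $k\le n^3$. We write $[k]=\{1,\dots,k\}$.

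### 1.1 Related work

Charikar, Naor and Schieber [5] gave a logarithmic approximation for edge-weighted priority Steiner trees, and Chuzhoy et al. [10] proved a conditional $\Omega(\log\log n)$ lower bound. Darabi Sahneh, Kobourov and Spence [12] obtained the ratio $2\ln(|T|+1)$ for node weights and terminal set $T$, by adding rates to the spiders of Klein and Ravi [22]. Gholami and Hajiaghayi [17] recently gave a logarithmic ratio against the natural linear program for arbitrary pairs, with a matching integrality gap. These results concern $r=1$.

For $k=1$ and edge weights, Jain [21] gave a 2-approximation for edge-disjoint paths, and Chuzhoy and Khanna [11] gave an $O(r^3\log n)$-approximation for vertex-disjoint paths. Nutov [24] obtained $O(r\log n)$ for edge-disjoint paths with node weights. Multiplying these ratios by $k$ gives bounds for the corresponding cases of PSN.

Survivable networks with grades of service were studied by Balakrishnan, Magnanti and Mirchandani [1]. In the related buy-at-bulk model, Chekuri and Jain [7] obtain a polylogarithmic ratio for two disjoint paths. We know of no earlier polylogarithmic ratio for PSN with unrestricted $k$ and any fixed $r\ge3$, even for edge weights.

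Our algorithms use several earlier ideas:

- counting cuts through the few pieces into which failures break a tree (Gupta, Krishnaswamy and Ravi [19]);
- capping fractional capacities so that a random solution avoids the failures (Chen et al. [9]; see also [6]);
- random subsampling for fault tolerance [11, 13];
- hierarchies of low-degree forests and well-linked sets, from the connectivity oracles of Duan and Pettie [15] and Long and Saranurak [23].

The rounding in [6, 9] uses tree embeddings of a single edge-capacitated graph. We instead reduce to priority connectivity without failures, using structures that serve all priorities at once.

### 1.2 Our results

Both algorithms below run in expected polynomial time, also when $r$ and $k$ are part of the input. They always return a feasible solution within the stated ratio.

**Theorem 1.** *Edge-Disjoint PSN has a randomized $O(r^3\log^4n\,\log(r\log n))$-approximation.*

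**Theorem 2.** *Vertex-Disjoint PSN has a randomized $O(r^{16}\log^{17}n)$-approximation.*

We do not claim that the exponents are tight. A factor $\Omega(\log n)$ is necessary unless $\mathrm P=\mathrm{NP}$, because node-weighted Steiner tree contains set cover [22]. The next theorem shows that priorities also force a dependence on $r$, in a setting where Jain's theorem has none.

**Theorem 3.** *Directed Steiner Forest has an approximation-preserving reduction of linear size to Edge-Disjoint PSN with unbounded $r$, zero vertex weights, and all demands between the same two vertices.*

Two known lower bounds therefore transfer to deterministic polynomial-time algorithms for this case. By [14], the ratio $2^{\log^{1-\varepsilon}n}$ is impossible for every fixed $\varepsilon>0$ unless NP has quasi-polynomial-time algorithms. By [20], an $n^{o(1)}$-approximation for Directed Steiner Tree implies $\mathrm{FPT}=\mathrm W[1]$. Hence so does a ratio of $r^{o(1)}\log^{O(1)}n$ for Edge-Disjoint PSN.

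Section 2 develops the common tools. Sections 3–5 prove the three theorems.

## 2 Rounding with rate spiders

In Sections 2–4 we subdivide each edge and move its weights to the new vertex, its *midpoint*. From now on $G=(V,E)$ denotes the resulting graph, which has $n$ vertices and only vertex weights. A path *has rate $p$* if all its vertices, including its ends, have rate at least $p$.

A *flow* is a nonnegative weighting of paths, and its *value* is the total weight. Its *load* at $v$ is the weight of the paths containing $v$. Flows whose end and start distributions agree can be concatenated. We then delete cycles, so the new load at a vertex is at most the sum of the old loads and also at most the value.

A *fractional assignment* is a function $x:V\times[k]\to\mathbb Q_{\ge0}$ that is nonincreasing in $p$. With $x(v,k+1)=0$, its weight is

$$w(x)=\sum_{v,p}\big(w(v,p)-w(v,p-1)\big)x(v,p)=\sum_{v,p}w(v,p)\big(x(v,p)-x(v,p+1)\big).$$

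An assignment $R$ corresponds to the indicator function of $R(v)\ge p$.

**Definition 2 (Scenario).** A *scenario* is a tuple $(s,t,p,Q)$ with $s\ne t$, $Q\subseteq V\setminus\{s,t\}$ and $|Q|<r$. An assignment *serves* it if $G-Q$ has an $s$–$t$ path of rate $p$. A fractional assignment $x$ *serves* it if $G-Q$ has an $s$–$t$ flow of value 1 with load at most $x(\cdot,p)$. In the edge-disjoint problem, $Q$ may contain only midpoints.

There are $n^{O(r)}$ scenarios. By Menger's theorem, a demand $(s,t,p,r')$ is satisfied exactly when all scenarios $(s,t,p,Q)$ with $|Q|<r'$ are served. We call these scenarios *required*.

A *$\rho$-rounding* is a randomized polynomial-time algorithm that turns any fractional assignment $x\le1$ into an assignment $R$ with two properties. First, $\mathbb E[w(R)]\le\rho\,w(x)$. Second, with probability at least $3/4$, $R$ serves every scenario that $x$ serves.

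**Lemma 1.** *A $\rho$-rounding yields an $8\rho$-approximation in expected polynomial time.*

*Proof.* We use the round-or-cut method [2]. For a budget $\Lambda$, consider the polytope of fractional assignments $x\le1$ that satisfy $w(x)\le\Lambda$ and serve all required scenarios. By max-flow min-cut, serving $(s,t,p,Q)$ means that $\sum_{v\in Z}x(v,p)\ge1$ for every set $Z$ meeting all $s$–$t$ paths of $G-Q$.

Run the ellipsoid method. At a point $x$ satisfying the explicit constraints, sample $R$. If $R$ is feasible and $w(R)\le4\rho\Lambda$, stop. If $R$ is infeasible, a minimum cut gives a required scenario that it does not serve. If $x$ does not serve this scenario either, return a violated inequality. In all other cases sample again. By Markov's inequality, each sample ends this loop with probability at least $1/2$.

If $\Lambda\ge\mathrm{OPT}$, the polytope is nonempty, so the method must stop with a solution. Try $\Lambda=0$, and then double $\Lambda$ starting from the smallest positive weight. The first success has $\Lambda\le2\,\mathrm{OPT}$. ∎

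Call a triple $(u,v,p)$ with $u\ne v$ *$\tau$-linked under $x$* if some $u$–$v$ flow of value $\tau$ has load at most $x(\cdot,p)$. Put $\alpha=3+2\lceil\ln n\rceil$.

The next lemma rests on a logarithmic integrality gap of the kind proved in [17]. We include a proof for rate-dependent weights. It applies dual fitting, as in [18], to the rate spiders of [12].

**Lemma 2.** *Given a fractional assignment $x$ and $\tau>0$, we can sample in polynomial time an assignment $R$ that has a $u$–$v$ path of rate $p$ for every $\tau$-linked triple $(u,v,p)$, and that satisfies*

$$\Pr[R(v)\ge p]\le\alpha\,x(v,p)/\tau\qquad\text{for all }v,p.$$

*Proof.* By scaling, assume $\tau=1$. We first find one suitable $R$ with $w(R)\le\alpha w(x)$. Initially, give each end of a linked triple the largest priority of a linked triple at that end. This costs at most $w(x)$.

We keep these ends in groups, initially singletons, each with a root. A triple is *open* if its ends lie in different groups. A root $a$ is *active* if its group contains an end of an open triple, and $P(a)$ is the largest priority of such a triple. We maintain the following invariant. Each end of an open triple of priority $p$ has a path of rate $p$ to its root, and all other linked triples already have their paths.

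Let $w_R(v,p)=\max\{0,w(v,p)-w(v,R(v))\}$. Let $\sigma_p(u,v)$ be the least sum of $w_R(\cdot,p)$ over the interior of a $u$–$v$ path. A *spider* $(v,b,J)$ has a center $v$, a rate $b$, and a set $J$ of at least two active roots, at most one of which has priority above $b$. Its cost is

$$w_R(v,b)+\sum_{a\in J}\sigma_{\min\{P(a),b\}}(a,v).$$

To buy it, raise the center and the legs to the indicated rates, and merge the groups under a root of highest priority. This preserves the invariant. We repeatedly buy a spider minimizing $\gamma=\text{cost}/|J|$. It can be found by trying every $v$, $b$, $|J|$ and exceptional root, and taking the cheapest remaining legs.

We claim that $m\gamma\le w(x)$ when there are $m$ active roots. For an active root $a$, put

$$d_a(v)=\sigma_{P(a)}(a,v),\qquad y_a(v)=\min\big\{w_R(v,P(a)),\ \max\{0,\gamma-d_a(v)\}\big\}.$$

Take an open triple $(u,u',P(a))$ with $u$ in the group of $a$, and let $a'$ be the root of $u'$. The spider $(a',P(a),\{a,a'\})$ costs $d_a(a')$. Hence the invariant gives $d_a(u)=0$ and $d_a(u')\ge d_a(a')\ge2\gamma$.

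In a step from $v$ to a neighbor, $\min\{d_a,\gamma\}$ grows by at most $y_a(v)$. So $y_a$ sums to at least $\gamma$ on every $u$–$u'$ path. Averaging over the flow of the triple gives

$$\sum_v y_a(v)\,x(v,P(a))\ge\gamma.\tag{1}$$

Next, for all $v$ and $b$,

$$\sum_{a:\,P(a)\le b}y_a(v)\le w(v,b).\tag{2}$$

To see this, let $J$ index the positive terms. The case $|J|\le1$ is immediate. Otherwise $(v,b,J)$ is a spider, so $\gamma|J|\le w(v,b)+\sum_{a\in J}d_a(v)$, which implies (2).

Multiply (2) by $x(v,b)-x(v,b+1)$ and sum over $v$ and $b$. By (1), the result is $m\gamma\le w(x)$.

A purchase thus costs at most $2(|J|-1)w(x)/m$ and lowers $m$ by at least $|J|-1$. The final weight is at most $(1+2\sum_{i\le n}1/i)\,w(x)\le\alpha w(x)$.

Finally we use the theorem of Carr and Vempala [3]. Let $\mathcal Z$ be a set of 0/1 vectors and let $y\ge0$. Suppose a polynomial-time algorithm finds, for every $\delta\ge0$, some $z\in\mathcal Z$ with $\delta\cdot z\le\delta\cdot y$. Then a distribution on $\mathcal Z$ with $\mathbb E[z]\le y$ can be computed in polynomial time. Our algorithm works for all nonnegative increments $w(v,p)-w(v,p-1)$, so the theorem applies with $y=\alpha x$. ∎

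Give each edge $uv$ the value $\min\{R(u),R(v)\}$. A *rate forest* of $R$ is a maximum spanning forest $T$ for these values. Let $T^p$ keep only its edges of value at least $p$. Two vertices joined by a path of rate $p$ lie in the same component of $T^p$.

Put $\ell=\lceil\log_{3/2}n\rceil+2$.

**Lemma 3 (Clusters).** *For a forest $T$ in $G$ we can compute $O(n)$ subtrees, called clusters, with the following property. Let $|Q|<r$, and suppose that no vertex of $Q$ has degree above $\Delta\ge1$ in $T$. Then at most $r\Delta\ell$ clusters meet $Q$. In each tree of $T$, the vertices outside $Q$ are covered by at most $2r\Delta\ell$ clusters that avoid $Q$.*

*Proof.* Start with the trees of $T$. Split a cluster with at least two edges, at a centroid, into two edge-disjoint subtrees with at most two thirds of its edges each. Split a single edge into its two ends.

There are at most $\ell$ generations, and a vertex of $Q$ lies in at most $\Delta$ clusters of each. So at most $(r-1)\Delta\ell$ clusters meet $Q$. Every vertex outside $Q$ lies in a cluster that avoids $Q$ and is either a whole tree or a child of a cluster meeting $Q$. ∎

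A *region* is a sequence $A(1)\supseteq\dots\supseteq A(k)$ of vertex sets. It *meets $Q$ at $p$* if $A(p)\cap Q\ne\emptyset$. A cluster is regarded as a constant sequence.

Fix $x\le1$, a base assignment $R_0$ and a cap $\theta>0$. Put $c(v,p)=\min\{x(v,p),\theta\}$. For a set $\mathcal B$ of regions, define the fractional assignment

$$x_{\mathcal B}(v,p)=\begin{cases}1&\text{if }v\in\bigcup_{A\in\mathcal B}A(p)\text{ and }R_0(v)\ge p,\\ x(v,p)&\text{if }v\in\bigcup_{A\in\mathcal B}A(p)\text{ and }R_0(v)<p,\\ c(v,p)&\text{otherwise.}\end{cases}$$

Adding regions to $\mathcal B$ can only increase $x_{\mathcal B}$.

The procedure $\mathrm{Trial}(\mathcal A,d,\tau)$ puts each region of a family $\mathcal A$ into $\mathcal B$ independently with probability $1/(d+1)$. It then returns the assignment $R'$ that Lemma 2 samples for $x_{\mathcal B}$ and $\tau$.

**Lemma 4.** *Suppose $\theta\le\tau/(2\alpha r)$, and condition on $\mathcal B$.*

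*(a) The expected value of $w(\max\{R_0,R'\})-w(R_0)$ is at most $\alpha w(x)/\tau$.*

*(b) Suppose that $(u,v,p)$ is $\tau$-linked under $x_{\mathcal B}$, that $|Q|<r$, and that no region of $\mathcal B$ meets $Q$ at $p$. With probability at least $1/2$, $R'$ has a $u$–$v$ path of rate $p$ avoiding $Q$.*

*Proof.* For (a), only increments with $R_0(v)<p$ contribute, and for these $x_{\mathcal B}(v,p)\le x(v,p)$. For (b), a path of rate $p$ always exists. Each $q\in Q$ has $R'(q)\ge p$ with probability at most $\alpha\theta/\tau\le1/(2r)$. ∎

## 3 Edge-disjoint paths: A polylogarithmic approximation

The algorithm first buys a forest connecting all pairs that have a noticeable fractional connection. Edge failures break each of its trees into few pieces, and the trials reconnect these pieces. Set

$$N=4r\ell,\qquad M=2N^2,\qquad d=6r\ell,\qquad\theta=\frac1{2\alpha rM}.$$

> **Algorithm 1.** $R=\mathrm{EdgeRound}(G,x)$
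>
> 1. Sample $R_0$ by Lemma 2 with $\tau=\theta$.
> 2. Let $T$ be a rate forest of $R_0$, and let $\mathcal A$ be its family of clusters.
> 3. Repeat $\Theta(d^2r\log n)$ times: choose $\tau$ uniformly from $\{1/M,2/M,\dots,1\}$ and run $\mathrm{Trial}(\mathcal A,d,\tau)$.
> 4. Return the pointwise maximum of $R_0$ and all trial outputs.

Condition on $R_0$, and fix a scenario $(s,t,p,Q)$ that $x$ serves by a flow $\varphi$. Let $C$ be the component of $s$ in $T^p$.

If $v\ne s$ has load at least $\theta$, the prefixes of the flow paths through $v$ show that $(s,v,p)$ is $\theta$-linked. Hence $v\in C$. In particular $t\in C$, all vertices of $C$ have $R_0\ge p$, and outside $C$ the load of $\varphi$ is at most $c(\cdot,p)$.

Midpoints have degree two, so $C-Q$ has at most $r$ components. A *split* is a partition $(X,Y)$ of $C-Q$ into unions of components, with $s\in X$ and $t\in Y$. A trial *bridges* the split if its output has an $X$–$Y$ path of rate $p$ avoiding $Q$.

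**Lemma 5.** *Each trial bridges a given split with probability at least $1/(4e(d+1)^2)$.*

*Proof.* By Lemma 3, we can assign the vertices of $C-Q$ to at most $N$ *covering* clusters that contain them and avoid $Q$. For a covering cluster $A$, the intersection $A\cap C$ is a subtree avoiding $Q$. It therefore lies within $X$ or within $Y$. Fix a vertex $v_A$ in it.

On every path of $\varphi$, select a subpath from $X$ to $Y$ with no interior vertex in $C$. Let $f_{AB}$ be the total weight of the selected subpaths whose first vertex is assigned to $A$ and whose last vertex is assigned to $B$. Then $\sum f_{AB}=1$.

Extend these subpaths within $A\cap C$ and $B\cap C$ to obtain a $v_A$–$v_B$ flow of value $f_{AB}$. Its load is at most 1 on these two subtrees and at most $c(\cdot,p)$ elsewhere. So the load is at most $x_{\mathcal B}(\cdot,p)$ whenever $A,B\in\mathcal B$.

Let $\mathcal E_{AB}$ be the event that $\tau\le f_{AB}$, that the covering clusters in $\mathcal B$ are exactly $A$ and $B$, and that no cluster in $\mathcal B$ meets $Q$. These events are disjoint. Each excludes at most $N+2r\ell=d$ clusters from $\mathcal B$, so

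$$\sum_{A,B}\Pr[\mathcal E_{AB}]\ge\frac1{e(d+1)^2}\sum_{A,B}\Big(f_{AB}-\frac1M\Big)\ge\frac1{2e(d+1)^2}.$$

Given any one of them, the split is bridged with probability at least $1/2$ by Lemma 4(b). ∎

*Proof of Theorem 1.* There are $n^{O(r)}$ scenarios, each with at most $2^r$ splits. With a large enough constant in line 3, all splits are bridged with probability at least $3/4$.

In that case $R$ serves every scenario served by $x$. Otherwise, let $X$ consist of the vertices of $C-Q$ that $s$ reaches at rate $p$ in $G-Q$. Since $R\ge R_0$, this set defines a split, and that split is not bridged.

We have $\mathbb E[1/\tau]=O(\log M)$. By Lemmas 2 and 4(a), the expected weight is at most $w(x)$ times

$$\frac\alpha\theta+O(d^2r\log n\cdot\alpha\log M)=O\big(r^3\log^4n\,\log(r\log n)\big).$$

Lemma 1 completes the proof. ∎

## 4 Vertex-disjoint paths: A polylogarithmic approximation

One failed vertex can break a tree into many pieces, so Lemma 5 no longer suffices. We build a hierarchy in which vertices of high degree move upward. It also separates the graph into parts within which flows can be rerouted. The same hierarchy must work for every priority, since building one per priority would bring back the factor $k$.

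### 4.1 Algorithm description

First replace each value of $x$ below $1/(2n)$ by zero, and each other value by $\min\{1,2x\}$. This at most doubles $w(x)$. The paths through zeroed vertices carry at most half of any unit flow, so served scenarios remain served. All positive values of $x$ are now at least $1/n$.

The cap $\theta\le1$ is fixed in (3) below, and $c=\min\{x,\theta\}$ as before. A *layer* is a sequence $S(1)\subseteq\dots\subseteq S(k)$ of vertex sets. It gives each vertex the *mass*

$$\nu_S(v)=\max\{c(v,p):v\in S(p)\},$$

which is zero if there is no such $p$. The total mass is at most $n\theta$, and every positive mass is at least $\theta/n$.

The next lemma is a well-linked decomposition in the style of [8], with one mass bound for all priorities together.

**Lemma 6.** *There is $\psi=\Theta(1/\log^2n)$, at most 1 and independent of $\theta$, for which the following holds. Given a layer $S$ and a set $H\subseteq V$, we can compute in polynomial time a layer $S'$ with $H\subseteq S'(1)$ such that:*

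*(a) $\nu_{S'}(V)\le\theta|H|+\nu_S(V)/4$. If $\nu_S=0$ and $H=\emptyset$, then $S'$ is empty.*

*(b) With high probability, the following holds for every $p$ and every component $K$ of $G-S'(p)$. Any two measures $\mu,\mu'\le\nu_S$ on $K$ with equal totals are joined by a flow in $K$ of load at most $c(\cdot,p)/\psi$.*

*Proof.* Write $\nu=\nu_S$. A *separation* of a graph is a partition $(X,Z,Y)$ of its vertices with no $X$–$Y$ edge, where parts may be empty. Its *sparsity* at $p$ is

$$\frac{c(Z,p)}{\min\{\nu(X\cup Z),\nu(Y\cup Z)\}},$$

taken to be infinite if the denominator is zero. For arbitrary vertex capacities and masses, a separation within a factor $\beta=\Theta(\log n)$ of the minimum sparsity can be found in polynomial time with high probability [16]. Put $\varepsilon=1/(4+8\lceil\log_2n\rceil)$ and $\psi=\varepsilon/\beta$.

Remove $H$, and then run phases $p=1,\dots,k$. In phase $p$, as long as this algorithm finds a separation of sparsity at most $\varepsilon$ in a remaining component, remove its set $Z$. This set is nonempty because the component is connected. Removed vertices are never restored. Let $S'(p)$ contain everything removed by the end of phase $p$.

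A vertex removed in phase $p$ has new mass $c(v,p)$. Charge $c(Z,p)$ to the lighter of $X\cup Z$ and $Y\cup Z$, at a price of at most $\varepsilon$ per unit of $\nu$. A charged vertex is either removed or left in a component of at most half the previous mass. Over all phases it is thus charged at most $1+2\log_2n$ times. This proves (a).

After phase $p$, with high probability every separation of $K$ has sparsity at least $\psi$. Give the vertices of $K$ supplies $\mu$, demands $\mu'$ and capacities $c(\cdot,p)/\psi$. A minimum cut in this network corresponds to a separation and has capacity

$$\mu(Y)+c(Z,p)/\psi+\mu'(X).$$

The middle term is at least $\mu(X\cup Z)$ or at least $\mu'(Y\cup Z)$. In both cases the cut is at least the total supply, which proves (b). ∎

Set $h=\lfloor2\log_2n\rfloor+1$, $\Delta=4r+1$ and $d=2r\Delta\ell$. The other parameters for this section are

$$N_0=(r+1)(h+1),\quad N=N_0(d+1),\quad\eta=\frac{\psi}{6\alpha rN_0N^2},\quad\theta=\eta^2N^2,\quad\tau=\frac{\eta\psi}{3N_0}.\tag{3}$$

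They satisfy $\eta\le1/N^2$ and $\theta=\tau/(2\alpha r)$.

> **Algorithm 2.** $R=\mathrm{VertexRound}(G,x)$
>
> 1. Set $S_0(p)=V$ for all $p$.
> 2. For $i=0,\dots,h$:
>    - Set $U_i=\{v:\nu_{S_i}(v)=\theta\}$ and $H=\emptyset$.
>    - For $j=1,\dots,r$:
>      - Sample $R_{ij}$ by Lemma 2 in $G-H$, for $x$ and threshold $\psi\theta$.
>      - Take its rate forest in $G-H$ and repeatedly delete vertices outside $U_i$ of degree at most one. Call the result $T_{ij}$.
>      - Add to $H$ the *hubs* of $T_{ij}$, meaning its vertices of degree above $\Delta$.
>    - Obtain $S_{i+1}$ from $S_i$ and $H$ by Lemma 6.
> 3. Let $R_0$ be the least assignment that dominates all $R_{ij}$ and has $R_0(v)\ge p$ whenever $x(v,p)\ge\theta$.
> 4. Form the region families $\mathcal C_{ij}$ and $\mathcal D_i$ defined below.
> 5. For every two of these families, possibly equal, run $\mathrm{Trial}(\mathcal A,d,\tau)$ on their union $\mathcal A$, independently $\Theta(d^2r\log n)$ times.
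> 6. Return the pointwise maximum of $R_0$ and all trial outputs.

The family $\mathcal C_{ij}$ consists of the clusters of $T_{ij}$.

To define $\mathcal D_i$, let the *rank* of $v$ at $p$ be the largest $i$ with $v\in S_i(p)$. Let $G_i^p$ be the subgraph induced by the vertices of rank at most $i$ at $p$. This graph shrinks as $p$ grows.

For $p<k$, link each component of $G_i^p$ to a largest component of $G_i^{p+1}$ inside it, if there is one. The links partition the components into chains. A chain $K_a\supseteq\dots\supseteq K_b$, indexed by priority, defines a region of $\mathcal D_i$:

$$A(p)=K_a\ \ (p<a),\qquad A(p)=K_p\ \ (a\le p\le b),\qquad A(p)=\emptyset\ \ (p>b).$$

Every component of $G_i^p$ equals $A(p)$ for some $A\in\mathcal D_i$. When the component containing a vertex changes chains, its size at least halves. So each vertex occurs in at most $1+\log_2n\le\ell$ regions of $\mathcal D_i$.

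### 4.2 Analysis of Algorithm 2

In a forest, $\sum_v\max\{0,\deg v-2\}$ is at most the number of leaves. Thus $T_{ij}$ has at most $|U_i|/(4r)$ hubs, and stage $i$ ends with $\theta|H|\le\nu_{S_i}(V)/4$. By Lemma 6(a), the total mass at least halves in every stage. Hence $\nu_{S_h}=0$, the layer $S_{h+1}$ is empty, and all ranks lie in $\{0,\dots,h\}$.

We assume from now on that Lemma 6(b) holds in every stage. This has probability at least $7/8$. For a fixed $p$, call $v$ *heavy* if $x(v,p)\ge\theta$ and *light* otherwise. The *top* of a component of $G_i^p$ is its set of vertices of rank exactly $i$.

**Lemma 7.** *Let $K$ be a component of $G_i^p$.*

*(a) Any two measures on the top of $K$ that are bounded by $c(\cdot,p)$ and have equal totals are joined by a flow in $G-S_{i+1}(p)$ of load at most $c(\cdot,p)/\psi$.*

*(b) For each $j$, the heavy vertices in the top of $K$, if any, lie in one component of $T_{ij}^p$. All vertices of that component have $R_0\ge p$.*

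*Proof.* The set $K$ is connected and avoids $S_{i+1}(p)$. Its top lies in $S_i(p)$, where $\nu_{S_i}\ge c(\cdot,p)$. So (a) follows from Lemma 6(b).

Heavy vertices of the top belong to $U_i$ and avoid the set $H$ of stage $i$. Apply (a) to point masses $\theta$ at two of them, and scale the flow by $\psi$. This shows that they are $\psi\theta$-linked at priority $p$ in $G-H$. Each $R_{ij}$ therefore joins them at rate $p$, and pruning preserves their path in the rate forest. If the component is a single heavy vertex, line 3 supplies its rate. ∎

Fix a scenario $(s,t,p,Q)$. A family is *good* if at most $d/2$ of its regions meet $Q$ at $p$. A region is *safe* if it belongs to a good family and does not meet $Q$ at $p$.

Every $\mathcal D_i$ is good. For each $i$, the forests $T_{i1},\dots,T_{ir}$ have disjoint sets of hubs. Since $|Q|<r$, some forest $T_{i,j(i)}$ has no hub in $Q$. Its family of clusters is good by Lemma 3.

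The main step is to divide the scenario into connections that each need only two safe regions.

**Lemma 8.** *Suppose that $x$ serves $(s,t,p,Q)$ and $R_0$ does not. Then there are vertices $s=u_0,u_1,\dots,u_m=t$ and safe regions $A_0,\dots,A_m$ with the following property. For each $a\in[m]$, either $u_{a-1}=u_a$, or $(u_{a-1},u_a,p)$ is $\tau$-linked under $x_{\{A_{a-1},A_a\}}$.*

*Proof.* All ranks, regions and capacities are taken at priority $p$. Let $\varphi$ be a flow serving the scenario.

*Step 1: Stations.* For each $i$, mark the components of $G_i^p$ that meet $Q\cup\{s,t\}$. At most $N_0$ components are marked. Let $W$ be the union of their tops, with $Q$ removed. Then $s,t\in W$.

We partition $W$ into nonempty sets called *stations*. Consider the top of a marked component of $G_i^p$, with $Q$ removed. Its light vertices form one *light station*. By Lemma 7(b), its heavy vertices lie in one component $C$ of $T^p_{i,j(i)}$. Lemma 3 divides them into at most $d$ *heavy stations*, each contained in a safe cluster $A$. We call $A$ the region of that station. The station lies in the subtree $A\cap C$, whose vertices have $R_0\ge p$.

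There are at most $N$ stations, of which at most $N_0$ are light. The vertices $s$ and $t$ are heavy. Their stations differ because $R_0$ does not serve the scenario.

We also give a region to each $z\notin W\cup Q$. Let $D$ be its component in $G-W-Q$, and let $v\in D$ have the largest rank, say $i$. Then $D$ lies in the component of $v$ in $G_i^p$. That component is unmarked, since otherwise $v\in W$. It is therefore the value of a safe region of $\mathcal D_i$. We call this the region of $z$; it contains all of $D$.

*Step 2: A route through the stations.* A *segment* is a subpath of a path of $\varphi$ between consecutive vertices of $W$. Call an ordered pair of distinct stations *rare* if the paths having a segment from the first to the second weigh less than $1/N^2$ in total.

There are fewer than $N^2$ pairs, so some path of $\varphi$ uses no rare pair. Shortcutting its sequence of stations gives a route of distinct stations from that of $s$ to that of $t$. Between consecutive stations of the route there is a flow on segments, of value $1/N^2$ and load at most $x$.

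*Step 3: Anchors.* Reduce each of these flows to value $\eta$ in one of two ways.

- If every vertex outside $W$ has load below $\eta$, scale the flow by $\eta N^2\le1$. Outside $W$, its load is then at most $\min\{x,\eta^2N^2\}=c$.
- Otherwise choose $z\notin W$ with load at least $\eta$. Keep segments through $z$ of total weight $\eta$, cut them at $z$ into two flows, and insert $z$ into the route. All their vertices outside $W$ lie in the region of $z$.

The *anchors* are the heavy stations of the route and the inserted vertices. Let $A_0,\dots,A_m$ be their regions in order. Choose a vertex $u_a$ in each anchor, with $u_0=s$ and $u_m=t$.

*Step 4: Joining consecutive anchors.* Between two consecutive anchors there are at most $N_0$ light stations and at most $N_0+1$ flows from Step 3. Each of these flows has load at most $x$. Outside the two anchor regions its load is at most $c$. For vertices outside $W$ this follows from Step 3. Its vertices in $W$ lie either in one of the two anchors or in a light station, where $x=c$.

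At a light station, the end distribution of the incoming flow and the start distribution of the outgoing flow both have total $\eta$ and are bounded by $c$. Join them by Lemma 7(a), which adds load at most $c/\psi$. At an anchor that is a heavy station, extend the paths to its chosen vertex inside the subtree $A\cap C$.

Concatenation gives a $u_{a-1}$–$u_a$ flow of value $\eta$. At vertices of the two regions with $R_0\ge p$, which include all tree extensions, its load is at most 1. At the other vertices of these regions its load is at most $(3N_0/\psi)\,x$. Everywhere else it is at most $(3N_0/\psi)\,c$. Scaling by $\psi/(3N_0)$ gives a flow of value $\tau$ with load at most $x_{\{A_{a-1},A_a\}}$. ∎

*Proof of Theorem 2.* Condition on lines 1–4. Consider a tuple $(u,v,p,Q)$ such that $(u,v,p)$ is $\tau$-linked under $x_{\{A,B\}}$ for some safe regions $A,B$. Run a trial on the union of their good families. At most $d$ regions of this union meet $Q$ at $p$. With probability at least $1/(e(d+1)^2)$, the trial keeps $A$ and $B$ and none of those regions.

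By Lemma 4(b), the trial produces a $u$–$v$ path of rate $p$ avoiding $Q$ with probability at least $1/(2e(d+1)^2)$. There are $n^{O(r)}$ tuples, so line 5 handles all of them with probability at least $7/8$. By Lemma 8, $R$ then serves every scenario that $x$ serves. The overall success probability is at least $3/4$.

It remains to bound the weight. We have $d=\Theta(r^2\log n)$, $N_0=\Theta(r\log n)$ and $N=\Theta(r^3\log^2n)$. Thus (3) gives

$$1/\theta=O(r^{10}\log^{12}n),\qquad 1/\tau=O(r^9\log^{11}n).$$

The expected weight of $R_0$ is at most

$$\Big(\frac{(h+1)r\alpha}{\psi\theta}+\frac1\theta\Big)w(x)=O(r^{11}\log^{16}n)\,w(x).$$

There are $O(r^2\log^2n)$ pairs of families and $O(r^5\log^3n)$ trials per pair. By Lemma 4(a), they add expected weight $O(r^{16}\log^{17}n)\,w(x)$. These bounds do not use Lemma 6(b). The theorem follows from Lemma 1. ∎

## 5 Hardness for large requirements

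In Directed Steiner Forest we are given a digraph $D$ with arc set $F$, nonnegative arc costs, and pairs $(u_j,v_j)$ of distinct vertices for $j\in[k]$. We seek a cheapest arc set containing a directed $u_j$–$v_j$ path for every $j$. We may assume that $F$ itself is feasible. Let $L$ be its total cost.

An undirected edge saturated by a flow acts as a directed arc in the residual graph. Chakrabarty et al. [4] used this for capacitated network design. Here priorities also let us test the pairs one at a time.

*Proof of Theorem 3.* Call an edge *free up to $p$* if it weighs 0 at rates at most $p$ and $L$ at higher rates. Take the vertices of $D$, two new vertices $s,t$, and a vertex $m_a$ for each arc $a$. All vertex weights are zero. Add the following edges and demands.

- For each arc $a=(u,v)$, add edges $sv$, $vm_a$ and $m_at$, free up to $k$. Also add a *paid* edge $um_a$, whose weight at every positive rate is the cost of $a$.
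- For each $j$, add $su_j$ and $v_jt$, free up to $j$. Also add $u_jt$ and $sv_j$, free up to $j-1$.
- For each $j$, add the demand $(s,t,j,r_j)$ with $r_j=|F|+2(k-j)+1$.

Edges added more than once are distinct parallel edges. The instance has linear size.

For $F'\subseteq F$, let $G_j(F')$ consist of the paid edges of $F'$ and all edges free up to $j$ or higher. We claim that it has $r_j$ edge-disjoint $s$–$t$ paths exactly when $F'$ contains a directed $u_j$–$v_j$ path.

The graph always contains $r_j-1$ such paths: the path $s,v,m_a,t$ for each arc $a=(u,v)$, and the paths $s,u_i,t$ and $s,v_i,t$ for each $i>j$. Consider the residual graph of this flow. Its only arc leaving $s$ goes to $u_j$, and its only arc entering $t$ comes from $v_j$. Away from $s$ and $t$, it has the arc $m_a\to v$ for every $a=(u,v)\in F$, and both directions of $um_a$ for $a\in F'$.

A simple augmenting path can enter $m_a$ only from $u$, and must then continue to $v$. So augmenting paths correspond to directed $u_j$–$v_j$ paths in $F'$. This proves the claim.

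Given a feasible $F'$, assign rate $k$ to all vertices and to the paid edges of $F'$. Give each free edge its highest free rate. By the claim, this satisfies all demands at the cost of $F'$.

Conversely, let $R$ satisfy all demands. If it installs a free edge above its free rate, then $w(R)\ge L$, and we return $F$. Otherwise let $F'$ contain the arcs whose paid edges have positive rate. All edges of rate at least $j$ lie in $G_j(F')$. By the claim $F'$ is feasible, and it costs at most $w(R)$. ∎

## 6 Conclusions and future work

Priorities, node weights and disjoint paths can be combined with a ratio polynomial in $r$ and $\log n$, for any number of priorities. With unbounded requirements, priorities make even the edge-weighted, edge-disjoint problem at least as hard as Directed Steiner Forest.

Two gaps remain. For fixed $r$, we do not know whether PSN admits the ratio $O(\log n)$, which would match the bound of [12] for trees. For growing $r$, the correct exponent of $r$ is open in both versions.
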